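# Changing the restart length accelerates the spectral Hestenes–Stiefel method on convex quadratics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The spectral Hestenes–Stiefel method of Ghanbari et al. keeps its previous direction only when the last step has overshot the minimum along the line. On a convex quadratic, as the line search error tends to zero, it becomes the conjugate gradient method restarted after every undershoot. With condition number $\kappa$, a fixed restart length $s\le\sqrt\kappa$ needs order $\kappa/s$ iterations in the worst case to halve the objective error. We show that variable lengths bounded by $s$ are not subject to this limit. In exact arithmetic, for large $\kappa$ and in every dimension, a random schedule of the lengths 1 and 10 halves the expected error within $\kappa\exp(-\frac13\sqrt{\ln\kappa})$ iterations. For any $p>1$ and $s=\lceil\kappa^\delta\rceil$, with $\delta>0$ small enough in terms of $p$, the lengths 1 and $s$ do so within $O(\kappa/s^p)$ iterations. For $p<2$ the schedule can be deterministic. The schedules depend on the problem only through $\kappa$.

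**KEYWORDS:** restarted conjugate gradient method, steepest descent, worst-case complexity

## INTRODUCTION

Conjugate gradient (CG) methods for minimizing a function $f$ on $\mathbb R^n$ are often restarted. This paper studies how much the choice of the restart times can contribute when the distance between restarts is bounded.

The iterates are $x_{k+1}=x_k+\alpha_kd_k$, and we write $g_k=\nabla f(x_k)$ and $y_k=g_k-g_{k-1}$. The spectral Hestenes–Stiefel (SHS) method of Ghanbari, Ahmad, Alias and Askaripour [1] takes $d_1=-g_1$ and $d_k=-\theta_kg_k+\beta_kd_{k-1}$, where

$$\theta_k=1-\frac{|g_k^Td_{k-1}|}{g_{k-1}^Td_{k-1}},\qquad 
\beta_k=\begin{cases}g_k^Ty_k/y_k^Td_{k-1},&g_k^Td_{k-1}>0,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$

An exact line search lands precisely on the switch in (1). The sign of the line search error therefore matters, however small the error is.

Let $f$ be a convex quadratic, let $\alpha_k^*$ be the exact step along a descent direction $d_k$, and take $\alpha_k=(1\pm\eta)\alpha_k^*$. Then $g_{k+1}^Td_k=\mp\eta g_k^Td_k$, so

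$$d_{k+1}=-(1+\eta)g_{k+1}+\beta_{k+1}d_k,\tag{2}$$

with the Hestenes–Stiefel value of $\beta_{k+1}$ after a plus sign and zero after a minus sign. At $\eta=0$ this is the linear CG method [2], restarted after each minus sign. The iterations between two restarts form a *cycle*. A cycle of length 1 is a steepest descent step. This raises the following question.

*If the method never overshoots more than a fixed number of times in a row, can the order of its overshoots and undershoots improve the dependence on the condition number $\kappa$?*

For a constant cycle length $s$ the answer is no. Akaike [3] analysed the zigzag for $s=1$, and Forsythe [4] treated general $s$. The Chebyshev bound for one cycle can be attained in every cycle, so order $\kappa/s$ iterations are needed (Proposition 1 below). Recent work on Forsythe's conjecture [5] also concerns a constant length.

Variable lengths have long been seen to help. Pronzato, Wynn and Zhigljavsky [6] studied switching between the lengths 1 and 2. They obtained superlinear convergence in dimension three and observed large gains numerically in higher dimensions. Baker, Jessup and Kolev [7] reported gains from varying the restart length of GMRES. However, the only dimension-free guarantee we know for variable lengths is the product of the Chebyshev bounds of the cycles. For lengths at most $s$, it gives nothing better than order $\kappa/s$.

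We show that the answer is yes, already for the lengths 1 and 10. Acceleration by specially chosen step-sizes is classical [8], but here every line search is exact, and only the restart times are chosen.

The proof uses three known ideas: the monotone quantities of steepest descent [3, 9], polynomials adapted to clustered spectra [10, 11], and the use of steepest descent steps to prepare a step of another kind, as in [12]. We add two observations. First, a run of steepest descent stopped at a random time leaves the error near at most four points of the spectrum. Second, if the longer cycles that follow are still slow, small eigenvalues must be active at many scales, and each such scale essentially doubles a lower bound on the progress already made.

The next section gives the algorithms and lemmas. We then prove the convergence rate, transfer it to (1) with inexact steps, and compare it with fixed restarts.

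## ALGORITHMS AND LEMMAS

**Assumption 1:** $f(x)=f^*+\frac12(x-x^*)^TA(x-x^*)$, where $A$ is symmetric with eigenvalues in $[0,L]$, and $\|x_1-x^*\|\le R$.

**Assumption 2:** $m\ge1$, $J\ge J_0$ and $s\ge10$ are integers, and $M$ is a power of two. With

$$\tau=2^{mJ},\qquad \ell=\ln(\tau M),\qquad D=(400J)^{m-1},$$

we have $M\ge\tau^{5J}$ and $s\ell^2\le\tau$.

Here $J_0\ge47$ is a sufficiently large absolute constant, so that $\tau$, $M$ and $\ell$ are large. The number $\tau$ measures the gain over steepest descent. Put

$$t_j=\tau^{-4j-46},\qquad h_j=\tau^2t_jM\qquad(0\le j\le J).$$

Each $h_j$ is an integer, and $t_jM\ge\tau$.

**Algorithm 1 (Random restarts, for $s\ge10D$)**

Step 1: Set $j=1$.

Step 2: Draw $k_j$ uniformly from $\{2M+1,\dots,3M\}$, independently of the past. Perform $k_j$ cycles of length 1.

Step 3: Perform $h_j$ cycles of length $s$.

Step 4: If $j=J$, output the current point. Otherwise increase $j$ by one and go to Step 2.

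**Algorithm 2 (Deterministic restarts, for $s\ge2D\ell\sqrt\tau$)** is Algorithm 1 with $k_j=2M$.

We call Steps 2 and 3 *round $j$*. Both algorithms use at most $4JM$ iterations. If a minimizer is reached, the iterates stay there.

In the proofs we rescale so that $L=R=1$. For a point $x$, write $e=x-x^*$, $g=Ae$ and $E=e^TAe=2(f(x)-f^*)$. For a set $Z\subset[0,1]$, let $\|e\|_Z$ be the norm of the component of $e$ in the eigenspaces with eigenvalues in $Z$.

We use the standard description of a cycle of length $s$ from $x$ to $x^+$. The point $x^+$ minimizes $f$ over $x+\mathcal K$, where $\mathcal K=\operatorname{span}\{g,\dots,A^{s-1}g\}$. Thus $g^+\perp\mathcal K$, and

$$E^+\le e^TA\,P(A)^2e\quad\text{whenever }\deg P\le s\text{ and }P(0)=1.\tag{3}$$

If $E^+>0$, then $e^+=p(A)e$ with $p(\lambda)=\prod(1-\lambda/\rho)$. The product is over the $s$ *Ritz values* $\rho\in(0,1]$ of the cycle, the eigenvalues of $A$ compressed to $\mathcal K$.

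The first lemma is a form of the error-norm identity in [2].

**Lemma 1** *If $E^+>0$, then $\|e\|^2-\|e^+\|^2\ge2E^+\sum1/\rho$.*

*Proof:* Write $1-p(\lambda)=\lambda(T+\lambda\psi(\lambda))$, where $T=\sum1/\rho$. Then $e-e^+=Tg+A\psi(A)g$. Since $g^+\perp\mathcal K$, we have $(e^+)^TA\psi(A)g=0$ and $(e^+)^Tg=(g^+)^Te=E^+$. Hence $\|e\|^2-\|e^+\|^2=2TE^++\|e-e^+\|^2$. □

Put

$$\epsilon=\frac1{\tau M},\qquad a=\frac1{4\tau},$$

and call a point *slow* if $E>\epsilon$. Suppose that a slow point is reached from $x_1$ by any sequence of cycles. Then all earlier points are slow. Lemma 1 and the inequality $E\le\|g\|\|e\|$ give

$$\|e\|\le1,\qquad \epsilon<\|g\|\le1,\qquad \sum1/\rho\le\tau M/2,\tag{4}$$

where the sum includes all Ritz values used so far. In particular, each of them satisfies $|1-\lambda/\rho|\le1/\epsilon$ on $[0,1]$.

Now fix a round. Let $z_0$ be its starting point, assumed slow, and let $z_0,z_1,\dots,z_{4M}$ be the steepest descent iterates from $z_0$. We follow this sequence beyond the index at which the algorithm leaves it. Let $k^*\le4M$ be the last slow index. In Lemmas 2 and 3, $e_i$ and $g_i$ refer to $z_i$, and

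$$v_i=g_i/\|g_i\|,\qquad \rho_i=v_i^TAv_i,\qquad b_i=\|(A-\rho_iI)v_i\|.$$

The two monotonicity properties in the next proof come from [3, 9].

**Lemma 2** *(i) For $i\le k^*-2$, the numbers $\Delta_i=\ln(b_{i+1}/b_i)$ are nonnegative and satisfy $|\rho_{i+2}-\rho_i|\le2\Delta_i$. Their sum is at most $2\ell$.*

*(ii) We have $\rho_i\ge a$ for $M\le i<k^*$.*

*Proof:* (i) We have $Av_i=\rho_iv_i-b_iv_{i+1}$ and $v_{i+1}\perp v_i$. Hence $v_i^Tv_{i+2}=b_i/b_{i+1}=:c$, and so $c\le1$. Write $v_{i+2}=cv_i+y$. The vector $y$ is orthogonal to $v_i$ and $v_{i+1}$, and therefore to $Av_i$. Thus

$$\rho_{i+2}=c^2\rho_i+y^TAy,\qquad 0\le y^TAy\le1-c^2.$$

This gives $|\rho_{i+2}-\rho_i|\le1-c^2\le2\Delta_i$. By (4), $b_i=\rho_i\|g_{i+1}\|/\|g_i\|$ lies in $[\epsilon^2,1]$ for $i<k^*$, which bounds the sum.

(ii) Let $B=A+aI$ and $\langle v,v'\rangle_*=v^TB^{-1}v'$. Define

$$\hat g_i=g_i\prod_{l<i}(1+a/\rho_l)^{-1},\qquad\text{so that}\qquad \hat g_{i+1}=\hat g_i-\frac{B\hat g_i}{\rho_i+a}.$$

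Expanding the square gives

$$r_i:=\frac{\|\hat g_{i+1}\|_*^2}{\|\hat g_i\|_*^2}=1-\frac{\|\hat g_i\|^2}{(\rho_i+a)\|\hat g_i\|_*^2}\le1-\frac a{\rho_i+a}.$$

Since $\hat g_{i+1}^T\hat g_i=0$, we also have $\langle\hat g_{i+2},\hat g_i\rangle_*=\langle\hat g_{i+1},\hat g_i\rangle_*=\|\hat g_{i+1}\|_*^2$. The Cauchy–Schwarz inequality then gives $r_i\le r_{i+1}$.

If $\rho_i<a$ for some $i$ with $M\le i<k^*$, then $r_0,\dots,r_{M-1}<\frac12$, and $\|\hat g_M\|_*^2\le2^{-M}/a$. On the other hand, (4) gives

$$\|\hat g_M\|_*^2\ge\tfrac12\epsilon^2\exp\Big(-2a\sum_{l<M}1/\rho_l\Big)\ge\tfrac12\epsilon^2\exp(-M/4).$$

These bounds are incompatible, because $M$ is large and $\tau\le M$. □

Call round $j$ *filtered* if there is a nonconstant polynomial $Q$ with the following two properties.

(F1) $Q(0)=1$ and $D(1+\deg Q)\le s$. Moreover, $0\le Q\le1$ on $[0,a]$ and $|Q|\le1/\epsilon$ on $[0,1]$.

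(F2) At the end of Step 2, $\|e\|_Z\le3\exp(-\tau h_j)$, where

$$Z=\{\lambda\in[\tau^3t_j,1]:|Q(\lambda)|>t_j/2\}.$$

**Lemma 3** *In Algorithm 2, every round whose Step 2 ends at a slow point is filtered. In Algorithm 1, given the earlier rounds, the probability that Step 2 ends at a slow point and the round is not filtered is at most $1/(J\tau)$.*

*Proof:* Write $k,t,h$ for $k_j,t_j,h_j$, and suppose that $z_k$ is slow. By Lemma 2(ii), each of the last $M$ steps multiplies a component with eigenvalue $\lambda\le a$ by a number in $[0,1-\lambda]$. Hence

$$\|e_k\|_{[\tau^3t,\,a]}\le\exp(-M\tau^3t)=\exp(-\tau h).\tag{5}$$

For Algorithm 2, let $Q$ be the Chebyshev polynomial for $[a,1]$ of degree $\lceil\ell\sqrt\tau\rceil$, normalized by $Q(0)=1$. It satisfies (F1). On $[a,1]$,

$$|Q|\le2\exp(-2\sqrt a\deg Q)\le2\epsilon\le t/2.$$

Thus (5) gives (F2).

For Algorithm 1, put $u=\tau^{-2j-22}$ and $w=uM$. Then $h=u^2M$, $t=u^2/\tau^2$ and $u\le\tau^{-24}$. Call $k$ *good* if

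$$k+2w\le k^*\qquad\text{and}\qquad\sum_{i=k-2w}^{k+2w-2}\Delta_i\le\tau^2u.\tag{6}$$

At most $2w$ values $k\le k^*$ violate the first condition. Each $\Delta_i$ occurs in at most $4w$ of the sums. By Lemma 2(i), at most $8\ell M/\tau^2$ further values therefore violate the second condition. So the probability that $z_k$ is slow and $k$ is not good is at most $2u+8\ell/\tau^2\le1/(J\tau)$.

Let $k$ be good. Put $p_i(\lambda)=(1-\lambda/\rho_i)(1-\lambda/\rho_{i+1})$, $p=p_k$ and $\gamma=\tau^6u$. Consider the indices $i=k-2w,\,k-2w+2,\dots,k+2w-2$, all of which exceed $M$. By Lemma 2 and (6), the two Ritz values in $p_i$ are at least $a$ and lie within $2\tau^2u$ of the corresponding ones in $p$. Therefore, on $[0,1]$,

$$|p_i-p|\le2\cdot4\tau\cdot(4\tau)^2\cdot2\tau^2u\le\gamma/2.$$

Components with $|p|<1-\gamma$ have been damped during the previous $2w$ steps. Components with $|p|>1+\gamma$ would be amplified during the next $2w$ steps. Since $\|e_{k-2w}\|\le1$ and $\|e_{k+2w}\|\le1$,

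$$\|e_k\|_{\{|p|<1-\gamma\}}\le(1-\gamma/2)^w,\qquad \|e_k\|_{\{|p|>1+\gamma\}}\le(1+\gamma/2)^{-w}.\tag{7}$$

Both bounds are at most $\exp(-\gamma w/3)\le\exp(-\tau h)$.

Let $\sigma=1/\rho_k+1/\rho_{k+1}\ge2$, and define the cubic

$$q(\lambda)=\frac{1-p(\lambda)^2}{2\sigma\lambda}=\Big(1-\frac\lambda{\rho_k+\rho_{k+1}}\Big)\frac{1+p(\lambda)}2.$$

Then $q(0)=1$, $0\le q\le1$ on $[0,a]$, and $|q|\le32\tau^3$ on $[0,1]$. So $Q=q^3$, of degree 9, satisfies (F1).

If $\lambda>a$ and $1-\gamma\le|p(\lambda)|\le1+\gamma$, then $|q(\lambda)|\le3\gamma/(4a)=3\tau^7u$. Hence

$$|Q(\lambda)|\le27\tau^{23}u\,t\le t/2.$$

Thus $Z$ is covered by the three sets in (5) and (7), which proves (F2). □

We say that $\lambda_1,\dots,\lambda_m$ form an *$m$-chain* if $\lambda_{i+1}\ge64\lambda_i$ for $1\le i<m$. A 1-chain is a single point. The next construction follows the pattern of [10, 11].

**Lemma 4** *Let $t=t_j$, and let $V\subset(t,\tau^3t)$ be a finite set containing no $m$-chain. There is a polynomial $W$ with $W(0)=1$ and $\deg W\le D$ such that*

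$$0\le W\le1-\lambda/t\ \text{ on }[0,t],\qquad |W|\le\tfrac12\ \text{ on }V,\qquad |W|\le t^{-D}\ \text{ on }[0,1].$$

*Proof:* If $V$ is empty, take $W=1-\lambda/t$. Otherwise put $\mu_0=t/64$, and let $\mu_i$ be the least point of $V$ that is at least $64\mu_{i-1}$. This produces $m'\le m-1$ points, and the intervals $[\mu_i,64\mu_i)$ with $1\le i\le m'$ cover $V$. Define $\nu_0=1$, $S_0=0$ and

$$S_i=\sum_{l<i}\nu_l\ln\frac{\mu_i}{\mu_l},\qquad \nu_i=\lceil80S_i\rceil\quad(i\ge1),\qquad W(\lambda)=\prod_{i=0}^{m'}\Big(1-\frac\lambda{64\mu_i}\Big)^{\nu_i}.$$

On $[\mu_i,64\mu_i)$, the factors with index below $i$ contribute at most $\exp(S_i)$ in absolute value. Those with index above $i$ lie in $[0,1]$. Since $S_i>4$, on this interval

$$|W|\le\exp(S_i-\nu_i/64)\le\exp(-S_i/4)<\tfrac12.$$

To bound the degree, let $D_i=\nu_0+\dots+\nu_i$ and $\omega_i=\ln(\mu_i/\mu_{i-1})>4$. We have $S_i=S_{i-1}+\omega_iD_{i-1}$ and $80S_{i-1}\le D_{i-1}$. Hence

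$$D_i\le(3+80\omega_i)D_{i-1}\le81\omega_iD_{i-1}.$$

Also $\sum\omega_i\le\ln(64\tau^3)\le4.5J(m-1)$. The arithmetic–geometric mean inequality gives

$$D_{m'}\le\big(365J(m-1)/m'\big)^{m'}\le(365J)^{m-1}\le D.$$

The other two bounds on $W$ hold because all its roots are at least $t$, and one of them equals $t$. □

At any slow point, let $\Pi(\lambda)=\prod(1-\lambda/\rho)$, the product over all Ritz values used since $x_1$. Thus $e=\Pi(A)(x_1-x^*)$.

**Lemma 5** *Suppose that round $j$ is filtered and ends at a slow point. Then at the start of some cycle of its Step 3, there is an $m$-chain in $(t_j,\tau^3t_j)$ on which $|\Pi|>\epsilon^{s+2}$.*

*Proof:* Suppose not, and write $t=t_j$ and $h=h_j$. Consider the start of any cycle of Step 3. Let $V$ be the set of eigenvalues in $(t,\tau^3t)$ at which $|\Pi|>\epsilon^{s+2}$. Let $Z'$ consist of the other eigenvalues in this interval, together with $Z$ from (F2).

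At most $sh$ Ritz factors have been applied since Step 2. By (4), (F2) and $s\ell^2\le\tau$,

$$\|e\|_{Z'}\le\epsilon^{s+2}+3\exp(-\tau h+sh\ell)\le2\epsilon^{s+2}.$$

Take $W$ from Lemma 4 and put $P=WQ^D$. Then $P(0)=1$ and $\deg P\le s$. Since $t\ge\epsilon$, we have $|P|\le\epsilon^{-2D}\le\epsilon^{-s}$ on $[0,1]$.

On $[0,t]$ we have $P^2\le1-\lambda/t$. At an eigenvalue $\lambda>t$ outside $Z'$, either $\lambda\in V\subset[0,a]$ or $|Q(\lambda)|\le t/2$. In both cases $|P(\lambda)|\le\frac12$. Consequently, at every eigenvalue,

$$P(\lambda)^2\le1-\frac\epsilon{2t}\,\mathbf 1_{\{\lambda>\epsilon/2\}}+\epsilon^{-2s}\,\mathbf 1_{Z'}(\lambda).$$

The eigenvalues $\lambda\le\epsilon/2$ contribute at most $\epsilon/2<E/2$ to $E$. Therefore (3) gives

$$E^+\le\Big(1-\frac\epsilon{4t}\Big)E+4\epsilon^4\le\Big(1-\frac\epsilon{5t}\Big)E.$$

After the $h$ cycles, $E\le\exp(-h\epsilon/(5t))=\exp(-\tau/5)<\epsilon$. This contradicts the assumption that the round ends at a slow point. □

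The last lemma shows that a component at $\lambda$ can survive only if Ritz values near or below $\lambda$ have cancelled the damping caused by the larger ones. With the same Ritz values as in $\Pi$, define

$$\Phi(t)=\sum_\rho\min\Big\{\frac1\rho,\frac1{\sqrt{t\rho}}\Big\}.$$

This function is nonincreasing in $t$, and it increases as the algorithm proceeds.

**Lemma 6** *If $\lambda>0$ and $\Pi(\lambda)\ne0$, then $\Phi(\lambda)\ge2\Phi(64\lambda)+\lambda^{-1}\ln|\Pi(\lambda)|$.*

*Proof:* For $x>0$ with $x\ne1$,

$$\min\{x,\sqrt x\}\ge2\min\{x,\sqrt x/8\}+\ln|1-x|.$$

For $x<1$ this follows from $\ln(1-x)\le-x$. For $x>1$ it follows from $\ln x\le\frac34\sqrt x$. Set $x=\lambda/\rho$, sum over $\rho$, and divide by $\lambda$. □

## GLOBAL CONVERGENCE RATE

**Theorem 1** *Under Assumptions 1 and 2, the output $\bar x$ of Algorithm 1 satisfies*

$$f(\bar x)-f^*\le\frac{LR^2}{2\tau M}\tag{8}$$

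*with probability at least $1-1/\tau$, and $\mathbb E f(\bar x)-f^*\le LR^2/(\tau M)$. The output of Algorithm 2 always satisfies (8).*

*Proof:* Suppose that $\bar x$ is slow and that all rounds are filtered. Let $\Phi_j$ be the function $\Phi$ at the moment in round $j$ given by Lemma 5, and let $\lambda_1,\dots,\lambda_m$ be the chain found there. Since $(s+2)\ell/\lambda_i\le\tau/t_j\le M$, Lemma 6 gives

$$\Phi_j(\lambda_i)-M\ge2\big(\Phi_j(64\lambda_i)-M\big).$$

We have $t_j<\lambda_1$, $64\lambda_i\le\lambda_{i+1}$ and $64\lambda_m\le t_{j-1}$. Combining the $m$ inequalities gives

$$\Phi_j(t_j)-M\ge2^m\big(\Phi_j(t_{j-1})-M\big).$$

For $j\ge2$ we have $\Phi_j\ge\Phi_{j-1}$. Moreover $\Phi_1(t_0)\ge2M$, because at least $2M$ Ritz values have been used and each contributes at least 1. Hence

$$\Phi_J(t_J)\ge2^{mJ}M=\tau M.$$

But $\Phi_J(t_J)\le\sum1/\rho\le\tau M/2$ by (4), a contradiction.

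So if $\bar x$ is slow, some round ends its Step 2 at a slow point without being filtered. By Lemma 3, this is impossible for Algorithm 2 and has probability at most $1/\tau$ for Algorithm 1. This proves the statements about (8).

In every case, Lemma 1 applied to the first $2M$ steps gives $E\le1/(4M)$ at the output. Thus the expected final value of $E$ is at most $\epsilon+1/(4\tau M)\le2\epsilon$. □

We say that a schedule *halves the error* if $\mathbb E f(\bar x)-f^*\le\frac12(f(x_1)-f^*)$ for every positive definite quadratic with condition number at most $\kappa$, in any dimension and from any starting point. Independent repetitions of such a schedule converge linearly in expectation.

**Corollary 1** *(i) For every sufficiently large $N$, there is a random schedule of cycles of lengths 1 and 10, depending only on $N$ and using at most $N$ iterations, such that under Assumption 1*

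$$\mathbb E f(\bar x)-f^*\le\frac{LR^2}{N}\exp\Big(-\tfrac13\sqrt{\ln N}\Big).$$

*(ii) For every sufficiently large $\kappa$, a random schedule of the lengths 1 and 10 halves the error within $\kappa\exp(-\frac13\sqrt{\ln\kappa})$ iterations.*

*(iii) For each $p>1$ there are $C_p,\delta_p>0$ with the following property. Fix $\delta\in(0,\delta_p)$, let $\kappa$ be sufficiently large in terms of $p$ and $\delta$, and put $s=\lceil\kappa^\delta\rceil$. Then a random schedule of the lengths 1 and $s$ halves the error within $C_p\kappa/s^p$ iterations. If $p<2$, a deterministic schedule does so.*

*Proof:* For (i) and (ii), take $m=1$, $s=10$ and $J=\lfloor\sqrt{(\log_2M)/5}\rfloor$. Then $D=1$ and $\ell=O(J^2)$, so Assumption 2 holds for large $M$. Also

$$\tau/J=\exp\big((c-o(1))\sqrt{\ln M}\big),\qquad c=\sqrt{(\ln2)/5}>\tfrac13.$$

For (i), use the largest power of two $M$ with $4JM\le N$.

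For a positive definite problem, we may take $LR^2\le2\kappa(f(x_1)-f^*)$. By Theorem 1, the error is halved whenever $\tau M\ge4\kappa$. The least such power of two $M$ satisfies $\tau M\le16\kappa$, and (ii) follows.

For (iii), fix $J\ge J_0$ so that $\zeta=p\log_2(400J)/J$ is less than 1. If $p<2$, require also $\zeta<1-p/2$. Put $\delta_p=1/(p(5J+1))$. Let $m$ be least with $2^{mJ}\ge s^p$, and choose the power of two $M$ with $4\kappa\le\tau M<8\kappa$. Then

$$s^p\le\tau\le2^Js^p,\qquad D\le s^\zeta,\qquad \ell\le\ln(8\kappa).$$

For large $\kappa$ it follows that $M\ge\tau^{5J}$, $s\ell^2\le\tau$ and $10D\le s$. If $p<2$, we also have $2D\ell\sqrt\tau\le s$. The number of iterations is at most $4JM\le32J\kappa/s^p$. □

We now return to the SHS method itself, with nonzero line search errors.

**Corollary 2** *Fix parameters admissible for Algorithm 1 or 2. There is $\eta_0>0$, depending only on these parameters, for which the following holds under Assumption 1 whenever $0<\eta\le\eta_0$. Run (1) with $\alpha_k=(1-\eta)\alpha_k^*$ at the last iteration of each scheduled cycle and $\alpha_k=(1+\eta)\alpha_k^*$ at the other iterations. Then, with probability at least $1-1/\tau$ (always, for Algorithm 2), it reaches a point with $f-f^*\le LR^2/(\tau M)$ within $4JM$ iterations, using only descent directions until then.*

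*Proof:* Put $N=4JM$. The first $N$ iterations are unchanged if $A$ is compressed to the span of $A^i(x_1-x^*)$, $0\le i\le N+1$. We may therefore work in dimension $N+2$, where the normalized pairs $(A,x_1-x^*)$ form a compact set.

Fix one of the finitely many schedules, and regard (2) as a recursion depending on the pair and on $\eta\ge0$. At $\eta=0$, as long as $E>\epsilon$, we have $g_k^Td_k=-\|g_k\|^2<0$, and all denominators are positive. Thus the recursion is continuous in the pair and in $\eta$ up to the first point with $E\le\epsilon$.

It follows that the pairs for which this schedule reaches $E\le\epsilon$ at $\eta=0$ form a closed set. Each of them has a neighbourhood on which, for all small $\eta$, the recursion reaches $E\le2\epsilon$ along descent directions. A finite subcover gives $\eta_0$, and Theorem 1 gives the probability. □

## COMPARISON WITH FIXED RESTARTS

The following fact is known [4, 6]. We include its proof to make the comparison self-contained.

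**Proposition 1** *For every $s\ge1$ and $\kappa>1$, there are a quadratic on $\mathbb R^{s+1}$ with condition number $\kappa$ and a starting point for which cycles of constant length $s$ need at least $(\kappa-1)/(6s^2)$ cycles to halve $f-f^*$.*

*Proof:* Let $p$ be the Chebyshev polynomial of degree $s$ for $[1,\kappa]$, normalized by $p(0)=1$. Take its extremal points $\lambda_0<\dots<\lambda_s$ as the eigenvalues. Let the squared components of the initial gradient be $\prod_{l\ne i}|\lambda_i-\lambda_l|^{-1}$.

The values $p(\lambda_i)$ have a common modulus $c$ and alternate in sign. So $g^Tp(A)\psi(A)g$ is a multiple of the $s$th divided difference of $\psi$, and it vanishes when $\deg\psi<s$. The cycle therefore applies $p$. This multiplies every squared component by $c^2$, so every later cycle does the same. Finally,

$$\frac1c=\cosh\Big(s\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}\Big)\le\exp\frac{2s^2}{\kappa-1},$$

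and $(\ln2)/4>1/6$. □

**Table 1** Worst-case number of iterations to halve the error, for large $\kappa$. For random schedules the error is taken in expectation.

| Cycle lengths | Schedule | Iterations |
|---|---|---|
| $s\le\sqrt\kappa$ | constant | $\Theta(\kappa/s)$ |
| 1 and 10 | random | at most $\kappa\exp(-\frac13\sqrt{\ln\kappa})$ |
| 1 and $s=\lceil\kappa^\delta\rceil$, $\delta<\delta_p$ | deterministic | $O(\kappa/s^p)$, for any $1<p<2$ |
| 1 and $s=\lceil\kappa^\delta\rceil$, $\delta<\delta_p$ | random | $O(\kappa/s^p)$, for any $p>1$ |

The constants have not been optimized, and the bounds take effect only at condition numbers far beyond those met in computation. We report no numerical experiments. Corollary 2 gives no explicit value of $\eta_0$, and its step-sizes are not those of the backtracking rule in [1].

## CONCLUSIONS

On convex quadratics, the signs of arbitrarily small line search errors can change the order of the worst-case complexity of the SHS method. In the exact limit, restarting at least once every ten iterations is compatible with an expected-error complexity of $o(\kappa)$, which no fixed restart length achieves. For lengths up to a small power $s$ of $\kappa$, the gain over steepest descent can be raised from $s$ to any fixed power of $s$.

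We have not determined whether bounded lengths can give $O(\kappa^{1-c})$ for some $c>0$, whether they can give $o(\kappa)$ without randomness, or whether 10 can be lowered to 2.
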